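# Finite-Dimensional Critics for Robust Distortion Risk Measures: Exact Sizes and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk-aware reinforcement learning (RL), a distortion risk measure with a piecewise constant distortion function can be learned from finitely many statistics of the cost. Its worst case over a 2-Wasserstein ball, with or without mean and variance constraints, is currently learned by first estimating the whole cost distribution. We determine when that step can be removed. We allow any finite sequence of regressions, each of which elicits a finite-dimensional identifiable statistic and may use the earlier outputs. We assume a small tolerance and costs whose densities on $[0,1]$ are bounded above and away from zero. If the distortion function is nondecreasing with $m\ge1$ jumps, the least number of outputs is $m+1$ without the moment constraints and $m+3$ with them. If it has a downward jump, as for range value-at-risk, no finite number of outputs, in any finite number of stages, recovers either robust risk measure exactly. The proof requires no smoothness or continuity of the scoring functions.

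## 1 Introduction

In actor-critic methods for risk-aware RL, the critic must estimate the risk of future costs from observed transitions. Elicitability turns this task into a regression. For example, the conditional value-at-risk (CVaR) and the corresponding quantile jointly minimize an expected score (Fissler and Ziegel, 2016), so a critic with two outputs suffices. Coache, Jaimungal and Cartea (2023) use this idea for dynamic spectral risk measures.

Coache and Jaimungal (2024) add model uncertainty. At each period, an adversary perturbs the law of the cost-to-go within a Wasserstein ball, possibly keeping its mean and variance. Their critic estimates the conditional cumulative distribution function (CDF), builds worst-case samples from it, and applies a finite-dimensional score to those samples. The CDF is the only infinite-dimensional target of the critic, and the only one not covered by their approximation theorems. This raises the question of whether finitely many statistics could replace it.

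The worst-case laws are well understood (Pesenti and Jaimungal, 2023; Bernard, Pesenti and Vanduffel, 2024; Liu, Wang and Wang, 2026). So is the non-robust problem. For a piecewise constant distortion function, finitely many statistics suffice even without convexity (Fissler and Ziegel, 2021; Frongillo and Kash, 2021). We are not aware of a corresponding result for robust measures that are not a constant shift of the non-robust one.

Three lines of work on lower bounds are closest to ours. First, Frongillo and Kash (2021) bound elicitation complexity through the codimension of level sets, and infinite complexity is known for entropies, the mode and tail properties (see also Dearborn and Frongillo, 2020; Brehmer and Strokorb, 2019). Codimension cannot give our result, because on our hard family the worst case over the ball is identified by three moment equations. Second, Fissler and Hoga (2024) use Osband's principle to show that certain identifiable vectors of systemic risk measures are not elicitable. Those vectors can be elicited in stages. Third, Jia (2026) proves an unbounded gap between identification and elicitation complexity for central moments, which need only two scalar stages. Our lower bound allows arbitrary auxiliary statistics and arbitrarily many stages.

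For piecewise constant distortion functions, small tolerances and the densities described in the abstract, our contributions are as follows:

(i) for nondecreasing distortion functions, we find the exact number of outputs that a critic needs;

(ii) for all others, we prove that no finite sequence of regressions on identifiable statistics suffices, under either uncertainty set;

(iii) we deduce that the worst case over a plain Wasserstein ball either ranks costs exactly as the non-robust measure does, or has infinite complexity; and

(iv) we give a general obstruction to elicitability, read from the kinks of influence functions, that needs no regularity of the score.

The main result is (ii). Section 2 defines the risk measures and sequential elicitation. Section 3 states the results for critics, Section 4 presents the general obstruction, and Section 5 discusses limitations. The appendices contain the proofs.

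## 2 Risk Assessment

### 2.1 Robust Distortion Risk

Write $\breve F$ for the quantile function of a CDF $F$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Throughout, the distortion function is piecewise constant:
$$\gamma=\gamma_0+\sum_{j=1}^m d_j\mathbb 1_{(\alpha_j,1]}\ge0,\qquad \langle\gamma,1\rangle=1,$$
with $m\ge1$, $0<\alpha_1<\dots<\alpha_m<1$ and all $d_j\ne0$. The distortion risk measure is $\rho_\gamma(F)=\langle\gamma,\breve F\rangle$. It is coherent exactly when $\gamma$ is nondecreasing.

**Definition 2.1.** For a tolerance $\epsilon>0$, the *robust distortion risk measures* are
$$\varrho^{\mathrm W}(F)=\sup\big\{\langle\gamma,G\rangle:\ \|G-\breve F\|\le\epsilon\big\},$$
$$\varrho^{\mathrm M}(F)=\sup\big\{\langle\gamma,G\rangle:\ \|G-\breve F\|\le\epsilon,\ \langle G,1\rangle=\langle\breve F,1\rangle,\ \|G\|=\|\breve F\|\big\},$$
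where $G$ ranges over nondecreasing functions in $L^2[0,1]$.

These are the two one-step risk measures of Coache and Jaimungal (2024), in quantile form. Let $\mathcal P$ be the class of laws on $[0,1]$ whose densities are bounded and bounded away from zero. We identify a law with its density $f$.

### 2.2 Elicitability

**Definition 2.2.** A *stage* of dimension $k$ on a class of laws $\mathcal Q$ is a map $\Gamma:\mathcal Q\to\mathbb R^k$ with the following property. There are a real score $S(r,y)$ and an $\mathbb R^k$-valued identification function $V(r,y)$, integrable in $y$ under every law in $\mathcal Q$, such that for all $f\in\mathcal Q$ and $r\in\Gamma(\mathcal Q)$,
$$r=\Gamma(f)\iff r\in\operatorname*{arg\,min}_{r'\in\Gamma(\mathcal Q)}\mathbb E_fS(r',Y)\iff\mathbb E_fV(r,Y)=0 .$$

Thus a stage is an elicitable and identifiable statistic, as in Frongillo and Kash (2021). Some requirement such as identifiability is necessary, since one real number can otherwise encode a whole law. We assume no regularity of $\Gamma$, $S$ or $V$ in $r$.

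**Definition 2.3.** A functional is *sequentially elicitable* on $\mathcal Q$ with dimensions $(k_1,\dots,k_J)$ if there is a stage of dimension $k_1$ on $\mathcal Q$ such that, on each of its level sets, the functional is sequentially elicitable with dimensions $(k_2,\dots,k_J)$. For $J=0$, this means that the functional is constant. Its *complexity* is the least possible value of $k_1+\dots+k_J$, and is infinite if there is none.

One stage gives the usual elicitation complexity. Two stages give conditional elicitability (Emmer, Kratz and Tasche, 2015). The restriction of a stage to a subclass is a stage, so lower bounds pass to larger classes.

## 3 Problem Setup

Fix a policy in a finite-horizon Markov decision process. The robust Q-function at a state-action pair is $\varrho^{\mathrm W}$ or $\varrho^{\mathrm M}$ applied to the conditional law of the cost-to-go. A critic runs a list of regressions on the state-action pair, and each score may depend on the earlier outputs.

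With unrestricted function classes, every expected score is minimized separately at each state-action pair. The critic therefore acts on the conditional law as in Definition 2.3, and the complexity is the number of outputs it needs. In the last period the cost-to-go is just the cost, whose law can be any member of $\mathcal P$. The lower bounds below thus apply at every horizon.

### 3.1 Nondecreasing distortion functions

In the coherent case, the CDF can be replaced by a few statistics. The proof is in Appendix B.1.

**Theorem 3.1.** *Let $\gamma$ be nondecreasing. For every $\epsilon>0$, a single stage on $\mathcal P$ of dimension $m+1$ determines $\varrho^{\mathrm W}$, and one of dimension $m+3$ determines $\varrho^{\mathrm M}$. There is $\epsilon_0(\gamma)>0$ such that, for $\epsilon\le\epsilon_0$, their complexities on $\mathcal P$ are exactly $m+1$ and $m+3$.*

Here $\varrho^{\mathrm W}=\rho_\gamma+\epsilon\|\gamma\|$, so the value $m+1$ for one stage is due to Fissler and Ziegel (2016) and Frongillo and Kash (2021). For the moment-constrained CVaR used in the experiments of Coache and Jaimungal (2024), four outputs suffice: a quantile, the CVaR and two moments.

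### 3.2 Distortion functions with a downward jump

Outside the coherent case, no finite list of statistics can replace the CDF. The proof is in Appendix B.2.

**Theorem 3.2.** *Suppose that $d_j<0$ for some $j$. There is $\epsilon_0(\gamma)>0$ such that, for $0<\epsilon\le\epsilon_0$, both $\varrho^{\mathrm W}$ and $\varrho^{\mathrm M}$ have infinite complexity on every class containing $\mathcal P$.*

The theorem covers range value-at-risk with upper level below one. It also covers the $\alpha$-$\beta$ risk measures of Coache and Jaimungal (2024) with $\alpha<\beta$ and positive weight on the lower tail. In contrast, $\rho_\gamma$ has complexity at most $m+1$ for every $\gamma$ (Appendix B.1).

**Corollary 3.3.** *If $d_j<0$ for some $j$, then for every $\epsilon>0$ both robust measures have infinite complexity on the class of all rescalings of laws in $\mathcal P$.*

*Proof.* Multiplying both the cost and the tolerance by $R$ multiplies the risk by $R$. Apply Theorem 3.2 to the laws on $[0,R]$ with $R\ge\epsilon/\epsilon_0$. ∎

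**Corollary 3.4.** *For $0<\epsilon\le\epsilon_0(\gamma)$, the measure $\varrho^{\mathrm W}$ has finite complexity on $\mathcal P$ if and only if it ranks $\mathcal P$ in the same order as $\rho_\gamma$.*

*Proof.* If the orders agree, then $\varrho^{\mathrm W}$ is a function of $\rho_\gamma$, which has finite complexity. Conversely, finite complexity forces $\gamma$ to be nondecreasing, and then $\varrho^{\mathrm W}=\rho_\gamma+\epsilon\|\gamma\|$. ∎

**Remark 3.5.** Coache and Jaimungal (2024) describe their class as conditionally elicitable. Their scores are applied to worst-case samples built from an estimated CDF, which is compatible with Theorem 3.2. The theorem shows that, when $\gamma$ has a downward jump, this elicitability cannot be transferred to samples from the reference law. ◁

**Remark 3.6.** On a fixed support, some bound on $\epsilon$ is needed. Take $\gamma=2\cdot\mathbb 1_{[0,1/2]}$ and $\epsilon\ge\sqrt2$, and let $\mu$ and $\sigma^2$ be the mean and variance of $F\in\mathcal P$. For $\tau\ge1$, the isotonic projection of $\breve F+\tau\gamma$ is the constant $\mu+\tau$. Hence $\varrho^{\mathrm W}=\mu+\sqrt{\epsilon^2-\sigma^2}$, which has finite complexity. ◁

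## 4 An Obstruction to Elicitability

A downward jump of $\gamma$ makes the worst-case quantile function flat on an interval, which pools the costs between two thresholds $a<b$. We show that no stage can determine these thresholds.

Let $I$ be a compact interval and write $(g,h)=\int_Igh\,\mathrm dy$. For $K\subset L^1(I)$, let $K^\perp\subset L^\infty(I)$ be its annihilator.

**Definition 4.1.** A *slice* with *constraint space* $K$, where $\dim K<\infty$, is a set of densities that agree outside $I$, are bounded away from zero on $I$, and restrict on $I$ to a nonempty, convex, relatively open subset of some $f_0+K^\perp$.

We use three elementary facts.

- **(F1)** If $\Gamma$ is a stage of dimension $k$ on a slice, the level set through $f$ is a slice. Its constraint space $W_f$ is spanned by $K$ and the components of $V(\Gamma(f),\cdot)$, so $\dim W_f/K\le k$.
- **(F2)** Call $U\in L^1(I)$ an *influence function* of a functional at $f$ if its derivative in each direction $h\in K^\perp$ is $(U,h)$. If the functional is constant on the slice, then $U\in K$.
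- **(F3)** The piecewise polynomial functions in $K$ have finitely many break points in total, because they form a subspace with a finite basis.

Let $\mathcal E(a,b)$ be the continuous functions on $I$ that are polynomials of degree at most two on each of the three intervals cut out by $a<b$. Denote the jump of $U$ at $x$ by $\mathrm j_x(U)=U(x+)-U(x-)$, and its kink by $\mathrm k_x(U)=\mathrm j_x(U')$.

**Definition 4.2.** Two $C^1$ functionals $a<b$ on a slice, with values in the interior of $I$, form a *saddle pair* if at every $f$ they have influence functions $A,B\in\mathcal E(a(f),b(f))$ with
$$|\mathrm k_a(A)\,\mathrm k_b(B)|<|\mathrm k_a(B)\,\mathrm k_b(A)|.\tag{4.1}$$

**Theorem 4.3.** *Let $(a,b)$ be a nonconstant saddle pair on a slice. Every stage on that slice has a level set on which $(a,b)$ is nonconstant. Consequently, $(a,b)$ has infinite complexity.*

The proof is in Appendix B.3, and its idea is as follows. The Hessian of an expected score defines a positive semidefinite form on influence functions. Whatever else the stage elicits, the kink of an influence function at $a$ must be proportional to its product with $A$, and likewise at $b$. The Cauchy–Schwarz inequality then contradicts (4.1).

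The symmetry of the Hessian is the usual ingredient of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). We obtain it for arbitrary scores through a partial Legendre transform, a device familiar from the degenerate Monge–Ampère equation (Semmes, 1992). We then use it through a Lie bracket computation, as in the Frobenius theorem.

**Remark 4.4.** On the slice used to prove Theorem 3.2, the vector $(a,b,\varrho^{\mathrm W})$ is identifiable. It is the locally unique solution of three equations that are affine in $f$: equation (B.3), $D=\epsilon^2$ and $P=\varrho^{\mathrm W}$. So three moment equations determine a functional that no finite sequence of stages determines. ◁

## 5 Conclusion

For piecewise constant distortion functions and small tolerances, the CDF in a robust critic can be replaced by finitely many identifiable, sequentially elicited statistics exactly when the underlying distortion risk measure is coherent. In that case we have found how many are needed.

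The impossibility concerns exact recovery, and we give no lower bound on the error of a finite approximation. It also concerns regressions that are run in sequence and use one observation per score. Saddle-point training and scores of two independent transitions fall outside it. Indeed, on the slice of Remark 4.4, the product $V(r,Y_1)\cdot V(r,Y_2)$ elicits the identified vector, as in Casalaina-Martin et al. (2017). These two approaches are natural candidates for finite-dimensional robust critics.

## References

- L. Ambrosio, N. Fusco and D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.
- C. Bernard, S. Pesenti and S. Vanduffel (2024). Robust distortion risk measures. *Mathematical Finance* 34.
- J. Brehmer and K. Strokorb (2019). Why scoring functions cannot assess tail properties. *Electronic Journal of Statistics* 13.
- S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner (2017). Multi-observation elicitation. *COLT*.
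- A. Coache and S. Jaimungal (2024). Robust reinforcement learning with dynamic distortion risk measures. arXiv:2409.10096.
- A. Coache, S. Jaimungal and Á. Cartea (2023). Conditionally elicitable dynamic risk measures for deep reinforcement learning. *SIAM Journal on Financial Mathematics* 14.
- K. Dearborn and R. Frongillo (2020). On the indirect elicitability of the mode and modal interval. *Annals of the Institute of Statistical Mathematics* 72.
- S. Emmer, M. Kratz and D. Tasche (2015). What is the best risk measure in practice? *Journal of Risk* 18.
- T. Fissler and Y. Hoga (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics* 42.
- T. Fissler and J. Ziegel (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44.
- T. Fissler and J. Ziegel (2021). On the elicitability of range value at risk. *Statistics & Risk Modeling* 38.
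- R. Frongillo and I. Kash (2021). Elicitation complexity of statistical properties. *Biometrika* 108.
- J. Jia (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
- Y. Liu, Q. Wang and Y. Wang (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.
- K. Osband (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.
- S. Pesenti and S. Jaimungal (2023). Portfolio optimization within a Wasserstein ball. *SIAM Journal on Financial Mathematics* 14.
- S. Semmes (1992). Complex Monge–Ampère and symplectic manifolds. *American Journal of Mathematics* 114.

## Appendix A. Additional Lemmas

In this appendix, $\Gamma$ is a stage on a slice $\mathcal F$ with constraint space $K$, and $N=K^\perp$. The symbol $\mathrm D$ denotes the distributional derivative.

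**Lemma A.1.** *Suppose that $f_0$ maximizes $\dim W_f/K$ over $\mathcal F$, with maximum $n\ge1$. There are*

- *continuous functions $e_1,\dots,e_n$ with $N=W_{f_0}^\perp\oplus\operatorname{span}(e_1,\dots,e_n)$,*
- *an open ball $\mathcal B\subset\mathbb R^n$ centred at $0$,*
- *an open set $\Xi\subset\mathbb R^n$ and a continuous surjection $\theta:\Xi\to\mathcal B$,*

*with the following properties. Write $f(\xi)=f_0+\sum_i\theta_i(\xi)e_i$ and $W(\xi)=W_{f(\xi)}$.*

*(a) $W(\xi)$ has a basis $V_1(\xi),\dots,V_n(\xi)$ modulo $K$ with $(V_i(\xi),e_j)=\delta_{ij}$.*

*(b) $\mathrm D\theta$ is a symmetric positive semidefinite matrix of Radon measures. Denote its trace by $\nu$.*

*(c) For each $h\in N$, the vector field $v^h=((V_i,h))_{i\le n}$ is continuous on $\Xi$, and $\mathrm Dv^h$ is a symmetric matrix of Radon measures that is absolutely continuous with respect to $\nu$.*

*Proof.* Linearly independent elements of $L^1(I)$ remain independent as functionals on $C(I)$. We may therefore choose $e_j\in C(I)\cap N$ dual to a basis of $W_{f_0}$ modulo $K$.

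Put $N_0=W_{f_0}^\perp$ and use coordinates $f=f_0+h+\sum_j\theta_je_j$ with $h\in N_0$. Choose $\delta>0$ such that $\mathcal F$ contains the box $\|h\|_\infty,|\theta|\le5\delta$, and work in the box of size $4\delta$. The function
$$u(h,\theta)=\mathbb E_fS(\Gamma(f_0),Y)-\min_r\mathbb E_fS(r,Y)$$
is convex, nonnegative and affine on each level set. It vanishes exactly when $\theta=0$.

*Step 1: nearby level sets are graphs over $N_0$.* Since $u(-h,0)=0$, convexity gives $u(h,\theta)\ge2u(0,\theta/2)$. The function $u(0,\cdot)$ is continuous and positive away from $0$. Hence there is $c>0$ with $u(h,\theta)\ge c$ whenever $|\theta|\ge\delta$. Choose $\mathcal B$ so small that $2u(0,\cdot)<c$ on $\overline{\mathcal B}$. In particular, $|\theta|<\delta$ there.

Fix $\theta\in\overline{\mathcal B}$, and let $N_\theta$ be the direction space of the level set through $(0,\theta)$. Take $(h,t)\in N_\theta$ with $\max(\|h\|_\infty,|t|)=2\delta$. On the segment joining the points $(\pm h,\theta\pm t)$, the function $u$ is affine and nonnegative. So $u(h,\theta+t)\le2u(0,\theta)<c$, which gives $|\theta+t|<\delta$ and $|t|<2\delta$. By homogeneity, $|t|\le\|h\|_\infty$ on all of $N_\theta$.

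Thus $N_\theta$ meets the span of the $e_j$ only at $0$. Its codimension in $N$ is at most $n$, so
$$N_\theta=\{(h,T_\theta h):h\in N_0\}$$
for a linear map $T_\theta$ of norm at most one. This gives the basis in (a), with $T_\theta h=-((V_i,h))_i$.

*Step 2: dual coordinates.* At each $\theta\in\overline{\mathcal B}$, the score of the report at $(0,\theta)$ gives an affine minorant of $u(0,\cdot)$. By Step 1 it touches only at $\theta$. So $u(0,\cdot)$ is strictly convex on $\overline{\mathcal B}$.

Let $\theta(\xi)$ be the unique maximizer of $\xi\cdot\theta-u(0,\theta)$ over $\overline{\mathcal B}$, and let $\Xi=\{\xi:\theta(\xi)\in\mathcal B\}$. The map $\theta(\cdot)$ is the continuous gradient of a convex function, which proves (b). It maps $\Xi$ onto $\mathcal B$ because $u(0,\cdot)$ has a subgradient at every point of $\mathcal B$.

*Step 3: proof of (c).* For $h\in N_0$ with $\|h\|_\infty\le\delta$, define the convex function
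$$g_h(\xi)=\max_{|t|\le4\delta}\,\big[\xi\cdot t-u(h,t)\big].$$
Fix $\xi\in\Xi$, and write $\theta=\theta(\xi)$ and $T=T_\theta$. Subtract a linear function of $h'$ from $u(h',t)-\xi\cdot t$ so that the result $\psi(h',t)$ is constant along $(0,\theta)+N_\theta$.

The point $\theta$ is the unique minimizer of $\psi(0,\cdot)$, and $\psi(\pm h,\theta\pm Th)=\psi(0,\theta)$. By convexity,
$$\psi(h,t)\ \ge\ 2\psi\Big(0,\frac{t+\theta-Th}2\Big)-\psi(-h,\theta-Th)\ \ge\ \psi(0,\theta),$$
and the second inequality is strict unless $t=\theta+Th$. So $\theta+Th$ is the unique maximizer in $g_h(\xi)$.

It follows that $g_h$ is differentiable on $\Xi$, hence $C^1$, with gradient $\theta-v^h$. Applying this to $h$ and $-h$ shows that $v^h$ is continuous and that $\mathrm D\theta\pm\mathrm Dv^h$ are symmetric positive semidefinite measures. This proves (c) for small $h\in N_0$. The general case follows by linearity, since each $v^{e_j}$ is constant. ∎

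Let $\mathcal A$ be the set of continuous functions $w$ on $\Xi$ such that $\mathrm Dw$ is a Radon measure absolutely continuous with respect to $\nu$. Write $\nabla w$ for its density. From now on, "a.e." refers to $\nu$. By Lemma A.1, $\theta_i$ and $v^h_i$ belong to $\mathcal A$, the matrix $\nabla\theta$ is symmetric positive semidefinite a.e., and $\nabla_jv_i^h=\nabla_iv_j^h$ a.e.

The next lemma is a special case of the chain rule for functions of bounded variation (Ambrosio, Fusco and Pallara, 2000).

**Lemma A.2.** *A $C^1$ function of finitely many elements of $\mathcal A$ belongs to $\mathcal A$, and $\nabla$ obeys the chain rule. If $w\in\mathcal A$, then $\nabla w=0$ a.e. on $\{w=0\}$.*

*Proof.* Mollifications converge locally uniformly, and their gradients converge weakly as measures with locally bounded mass. The classical chain rule therefore passes to the limit.

For the second claim, take $\chi\in C_c^1(\mathbb R)$ with $\chi'(0)=1$. As $\eta\downarrow0$, the functions $\eta\chi(w/\eta)$ tend to $0$ uniformly, while their derivatives $\chi'(w/\eta)\mathrm Dw$ tend to $\mathbb 1_{\{w=0\}}\mathrm Dw$. ∎

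For $U\in L^1(I)$ and $w\in\mathcal A$, define $\partial_Uw=\sum_j(U,e_j)\nabla_jw$.

**Lemma A.3.** *Let $a<b$ be elements of $\mathcal A$ with values in the interior of $I$. For a.e. $\xi$, all $U,\tilde U\in W(\xi)\cap\mathcal E(a(\xi),b(\xi))$ and both $x\in\{a,b\}$,*
$$\mathrm k_x(\tilde U)\,\partial_Ux=\mathrm k_x(U)\,\partial_{\tilde U}x.\tag{A.1}$$

*Proof.* For $p\in\mathbb R^9$, let $U[p]$ be the piecewise quadratic function, possibly discontinuous, with coefficients $p$ and break points $a(\xi),b(\xi)$. Let $\mathcal H$ be a countable dense subset of $C(I)\cap N$.

A finite signed measure on $I$ that annihilates $\mathcal H$ belongs to $K$. By Lemma A.1(a), a finite signed measure $\lambda$ therefore has a density in $W(\xi)$ if and only if
$$R_h(\lambda):=(\lambda,h)-\sum_i(\lambda,e_i)\,v_i^h(\xi)=0\qquad\text{for all }h\in\mathcal H.\tag{A.2}$$

*Step 1: countably many sections suffice.* The condition $U[p]\in W(\xi)$ is a countable homogeneous linear system in $p$ with coefficients in $\mathcal A$. This remains true if we add the equations $\mathrm j_a(U[p])=\mathrm j_b(U[p])=0$.

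For either system, Cramer's rule gives vectors of signed minors, one for each finite choice of rows, pivot columns and one free column. These form a countable family $\mathcal C$ of maps $\Xi\to\mathbb R^9$ with entries in $\mathcal A$. At every $\xi$, the solution space of either system is spanned by those members of $\mathcal C$ that solve it at $\xi$.

*Step 2: a bracket.* Take $p,\tilde p\in\mathcal C$ and put $U=U[p]$, $\tilde U=U[\tilde p]$. Let $Z$ be the closed set on which both lie in $W(\xi)$. For continuous $h$, the chain rule gives $\nabla_j(U,h)=(\lambda_j,h)$, where
$$\lambda_j=U[\nabla_jp]\,\mathrm dy-\sum_{x\in\{a,b\}}\mathrm j_x(U)\,\nabla_jx\;\delta_x .$$
Since $R_h(U)=0$ on $Z$, Lemma A.2 yields
$$R_h(\lambda_j)=\sum_i(U,e_i)\,\nabla_jv_i^h\qquad\text{a.e. on }Z.$$

Multiply by $(\tilde U,e_j)$, sum over $j$, and subtract the same identity with $U$ and $\tilde U$ exchanged. The right-hand sides cancel because $\nabla v^h$ is symmetric. By (A.2), the measure
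$$U[\partial_{\tilde U}p-\partial_U\tilde p]\,\mathrm dy-\sum_{x\in\{a,b\}}\big(\mathrm j_x(U)\,\partial_{\tilde U}x-\mathrm j_x(\tilde U)\,\partial_Ux\big)\delta_x$$
has a density in $W(\xi)$. In particular it has no atoms. Therefore, a.e. on $Z$,
$$\Lambda:=U[\partial_{\tilde U}p-\partial_U\tilde p]\in W(\xi),\tag{A.3}$$
$$\mathrm j_x(U)\,\partial_{\tilde U}x=\mathrm j_x(\tilde U)\,\partial_Ux .\tag{A.4}$$
Identity (A.4) is bilinear. By Step 1, it holds at a.e. $\xi$ for all functions of the form $U[p]$ in $W(\xi)$.

*Step 3: from jumps to kinks.* Restrict to the part of $Z$ on which $U$ and $\tilde U$ are continuous. Differentiating $\mathrm j_x(U)=0$ there gives $\mathrm j_x(U[\nabla_jp])=-\mathrm k_x(U)\nabla_jx$ a.e., and similarly for $\tilde U$. Hence
$$\mathrm j_x(\Lambda)=\mathrm k_x(\tilde U)\,\partial_Ux-\mathrm k_x(U)\,\partial_{\tilde U}x .$$
By (A.3), we may apply (A.4) to the pairs $(\Lambda,U)$ and $(\Lambda,\tilde U)$. This gives $\mathrm j_x(\Lambda)\,\partial_Ux=\mathrm j_x(\Lambda)\,\partial_{\tilde U}x=0$. Multiplying the last display by $\mathrm j_x(\Lambda)$ now shows that $\mathrm j_x(\Lambda)^2=0$.

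This is (A.1) for members of $\mathcal C$. Step 1 and bilinearity complete the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

*Upper bounds.* Put $\ell_j(q,y)=(1-\alpha_j)q+(y-q)_+$. On $\mathcal P$, its expectation is uniquely minimized at $q_j=\breve F(\alpha_j)$, and
$$\rho_\gamma=\mathbb E\Big[\gamma_0Y+\sum_jd_j\ell_j(q_j,Y)\Big].$$
For $z\in[0,1]$ and a constant $L>2\max_j|d_j|$, consider the score
$$z^2-2z\Big(\gamma_0y+\sum_jd_j\ell_j(q_j,y)\Big)+L\sum_j\ell_j(q_j,y).$$
For each $z$, every $\ell_j$ has a positive coefficient, so the optimal $q_j$ are the quantiles. The optimal $z$ is then $\rho_\gamma$. The functions $\mathbb 1_{\{y\le q_j\}}-\alpha_j$ and $z-\gamma_0y-\sum_jd_j\ell_j(q_j,y)$ identify this vector. We obtain a stage of dimension $m+1$, whatever the signs of the $d_j$. Adding squared errors for $\mathbb EY$ and $\mathbb EY^2$ gives a stage of dimension $m+3$.

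Now let $\gamma$ be nondecreasing. We recall the worst-case values, which are known (Bernard et al., 2024; Coache and Jaimungal, 2024). The Cauchy–Schwarz inequality gives $\varrho^{\mathrm W}=\rho_\gamma+\epsilon\|\gamma\|$.

For $\varrho^{\mathrm M}$, let $\mu$ and $\sigma^2$ be the mean and variance of $F$. Put $\sigma_\gamma=\|\gamma-1\|$ and $M=\rho_\gamma-\mu\ge0$. The angle $\varphi\in(0,\pi/2]$ between $\breve F-\mu$ and $\gamma-1$ satisfies $M=\sigma\sigma_\gamma\cos\varphi$. The feasible functions $G-\mu$ lie on the sphere of radius $\sigma$, within angle $\vartheta=2\arcsin\min(1,\epsilon/2\sigma)$ of $\breve F-\mu$. The triangle inequality for angles gives
$$\varrho^{\mathrm M}=\mu+\sigma\sigma_\gamma\cos\big((\varphi-\vartheta)_+\big).\tag{B.1}$$
The bound is attained on the arc from $\breve F-\mu$ towards $\gamma-1$, which consists of nondecreasing functions. So $\varrho^{\mathrm M}$ is a function of $(\mu,\sigma^2,\rho_\gamma)$.

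*Lower bounds.* Take $\epsilon$ small enough that $\vartheta<\varphi$ near the uniform density. Suppose that the risk measure is sequentially elicitable with total dimension $k$. By (F1), it is constant on a small slice around the uniform density with $I=[0,1]$ and $\dim K\le k+1$.

The influence function of $\rho_\gamma$ is $\gamma_0y+\Phi$, where $\Phi=\sum_jd_j(y-q_j)_+$. In (B.1), the derivative with respect to $M$ at fixed $\mu$ and $\sigma$ is $\sin(\varphi-\vartheta)/\sin\varphi>0$. So either risk measure has an influence function equal to a polynomial plus a positive multiple of $\Phi$.

By (F2), (F3) and continuity, each $q_j$ is constant on the slice. Hence $K$ contains the $m$ functions $\mathbb 1_{\{y\le q_j\}}$, and $\rho_\gamma$ is affine on the slice. For $\varrho^{\mathrm W}$, the space $K$ also contains $1$ and $\gamma_0y+\Phi$. Thus $k\ge m+1$.

For $\varrho^{\mathrm M}$, put $\tilde M=\varrho^{\mathrm M}-\mu>0$. Eliminating the angles from (B.1), with $\cos\vartheta=1-\epsilon^2/(2\sigma^2)$, gives
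$$\sigma^2\big[\epsilon^2\sigma_\gamma^2-(\tilde M-M)^2\big]=\epsilon^2\big(M\tilde M+\epsilon^2\sigma_\gamma^2/4\big)>0.\tag{B.2}$$
Along a line in the slice, $\mu$, $M$ and $\tilde M$ are affine in the parameter, and $\sigma^2$ is affine minus $\mu^2$. So (B.2) is a polynomial identity.

Suppose that $\mu$ is nonconstant along the line. Comparing degrees shows that $\tilde M-M$ is constant. The left side then has a negative quadratic coefficient and the right side a positive one, which is impossible. So $\mu$ and $\tilde M$ are constant.

If $M$ were nonconstant, the left side would have degree at least two and the right side degree one. So $M$ is constant, and by (B.2) so is $\sigma^2$. Therefore $K$ contains $1$, $y$, $y^2$, $\Phi$ and the $m$ indicators. These are linearly independent, so $k\ge m+3$. ∎

### B.2 Proof of Theorem 3.2

Let $\gamma$ fall from $\gamma_-$ to $\gamma_+$ at level $\alpha$, and put $\Delta=\gamma_--\gamma_+$. Let $\Delta_i$ be the sizes of the other downward jumps, and put $C=\sum_i\Delta_i^3/6$. Take $\eta$ smaller than a third of the least gap between the points $0,\alpha_1,\dots,\alpha_m,1$, and set $I=[\alpha-\eta,\alpha+\eta]$.

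We consider densities that equal $1$ on $[0,1]\setminus I$ and are close to $1$ on $I$. Then $F(y)=y$ on $[0,1]\setminus I$. The two risk measures are treated together:

- *Case W:* the constraint space is $K_0=\operatorname{span}\{1\}$, and we put $x=\breve F$, $g=\gamma$.
- *Case M:* the constraint space is $K_0=\operatorname{span}\{1,y,y^2\}$, so $\mu$ and $\sigma$ are those of the uniform law. We put $x=\breve F-\mu$, $g=\gamma-1$.

**Step 1: the isotonic projection.** For $a<b$ in the interior of $I$, put $\ell=b-a$ and $\tau=\ell/\Delta$. Suppose that $\tau\Delta_i<\eta$ for all $i$ and that
$$\int_a^b(F-\alpha)\,\mathrm dy=0.\tag{B.3}$$
Then $q=\breve F(\alpha)$ lies in $(a,b)$.

The function $x+\tau g$ takes equal values at the two ends of $[F(a),F(b)]$. The same holds on the interval of length $\tau\Delta_i$ centred at each other downward jump. Replace the function by that value on each of these intervals, and call the result $H$. It is nondecreasing.

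The residual $r=x+\tau g-H$ equals $\breve F-a$ on $(F(a),\alpha)$ and $\breve F-b$ on $(\alpha,F(b))$. Its positive and negative parts there have masses $\int_a^q(\alpha-F)$ and $\int_q^b(F-\alpha)$, which agree by (B.3). On every flat interval, then, $r$ is first positive, then negative, and has integral zero. Hence
$$\langle r,1\rangle=\langle r,H\rangle=0,\qquad\langle r,G\rangle\le0\ \text{ for nondecreasing }G.\tag{B.4}$$

On $[F(a),F(b)]$, integration by parts gives
$$\int gr=\Delta\int_a^q(\alpha-F),\qquad\int r^2=2\int_a^q(y-a)(\alpha-F)+2\int_q^b(b-y)(F-\alpha).$$
On the other flat intervals these two integrals equal $\tau^2\Delta_i^3/8$ and $\tau^3\Delta_i^3/12$. Also, $\langle\gamma,\breve F\rangle=\int_0^1\int_{F(y)}^1\gamma(u)\,\mathrm du\,\mathrm dy$. It follows that
$$D:=\|H-x\|^2=\tau^2\|g\|^2-C\tau^3-2\int_a^by\,(F-\alpha)\,\mathrm dy,\tag{B.5}$$
$$P:=\langle g,H\rangle=\text{const}+\tau\|g\|^2-\tfrac34C\tau^2-\gamma_-\!\int_{\alpha-\eta}^a\!(F-\alpha)\,\mathrm dy-\gamma_+\!\int_b^{\alpha+\eta}\!(F-\alpha)\,\mathrm dy.\tag{B.6}$$
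We use the right-hand sides to define $D$ and $P$ as $C^1$ functions of $(a,b,f)$, whether or not (B.3) holds.

**Step 2: the worst case.** In Case W, suppose that $D=\epsilon^2$. For feasible $G$, (B.4) gives
$$\tau\langle g,G-H\rangle\le\langle H-x,G-x\rangle-\epsilon^2\le0 .$$
Hence $\varrho^{\mathrm W}=P$.

In Case M, put $\bar\sigma=\|H\|$ and $c=1-\epsilon^2/(2\sigma^2)$. By (B.4), $\bar\sigma^2=\langle x,H\rangle+\tau P$, and therefore
$$\bar\sigma^2=\sigma^2-D+2\tau P .$$
We use this formula to extend $\bar\sigma$ as well. Suppose that $\langle x,H\rangle=c\,\sigma\bar\sigma$, that is,
$$D=\bar\sigma^2-2c\,\sigma\bar\sigma+\sigma^2.\tag{B.7}$$
A feasible centred $G$ has $\|G\|=\sigma$ and $\langle x,G\rangle\ge c\sigma^2$. So
$$\tau\langle g,G\rangle=\langle H+r-x,G\rangle\le\sigma\bar\sigma-c\sigma^2,$$
with equality at the feasible point $G=\sigma H/\bar\sigma$. Hence
$$\varrho^{\mathrm M}=\mu+\frac{\sigma(\bar\sigma-c\sigma)}{\tau},\qquad\beta:=1-\frac{c\sigma}{\bar\sigma}=\frac{\tau P}{\bar\sigma^2}.$$

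At the uniform density, (B.3) holds with $a=\alpha-\tau\Delta/2$ and $b=\alpha+\tau\Delta/2$. Consider the distance from $x$ to the candidate $H$ in Case W, or $\sigma H/\bar\sigma$ in Case M. It is continuous in $\tau$ and tends to $0$ as $\tau\downarrow0$. It is positive for $\tau>0$, because the candidate has a flat interval and $x$ does not. So for each small $\epsilon$ the equations have a solution at the uniform density, and we can choose it with $\tau\to0$ as $\epsilon\to0$.

**Step 3: linearization.** Perturb $f$ in a direction $h\in K_0^\perp$, and let $\dot F(y)=\int_{\alpha-\eta}^yh$. Put
$$s_a=\alpha-F(a)>0,\qquad s_b=F(b)-\alpha>0,\qquad\kappa_0=\frac{\|g\|^2-3C\tau/2}{\Delta^2}.$$
Let $w$ be the continuous function on $I$ that equals $\gamma_-$ to the left of $a$, equals $\gamma_+$ to the right of $b$, and is linear in between. Define
$$E_a=s_a\dot a+\kappa_0(\dot b-\dot a)+\int_a^b\frac{b-y}{\ell}\dot F\,\mathrm dy,\qquad E_b=s_b\dot b-\kappa_0(\dot b-\dot a)+\int_a^b\frac{y-a}{\ell}\dot F\,\mathrm dy .$$
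Differentiating (B.3), (B.5) and (B.6) gives
$$E_a+E_b=0,\qquad\dot D=-2(aE_a+bE_b),\qquad\dot P=\gamma_-E_a+\gamma_+E_b-(w,\dot F).$$

In Case W, the equation $\dot D=0$ gives $E_a=E_b=0$.

In Case M, we have $\dot D=-2\ell E_b$ and $\dot P=-\Delta E_b-(w,\dot F)$. Therefore $\bar\sigma\dot{\bar\sigma}=P\dot\tau-\tau(w,\dot F)$. The derivative of (B.7) is $\dot D=2\beta\bar\sigma\dot{\bar\sigma}$, which becomes
$$-E_a=E_b=-\frac{P^2}{\bar\sigma^2\Delta^2}(\dot b-\dot a)+\frac\beta\Delta(w,\dot F).$$

Set $\kappa=\kappa_0$ and $\beta=0$ in Case W, and $\kappa=\kappa_0-P^2/(\bar\sigma\Delta)^2$ in Case M. In both cases the linearized equations are equivalent to
$$\begin{pmatrix}s_a-\kappa&\kappa\\ \kappa&s_b-\kappa\end{pmatrix}\begin{pmatrix}\dot a\\ \dot b\end{pmatrix}=-\begin{pmatrix}(\omega_a,\dot F)\\ (\omega_b,\dot F)\end{pmatrix},\tag{B.8}$$
where
$$\omega_a=\frac{b-y}\ell\mathbb 1_{[a,b]}+\frac\beta\Delta w,\qquad\omega_b=\frac{y-a}\ell\mathbb 1_{[a,b]}-\frac\beta\Delta w .$$
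Substituting into the values from Step 2 gives
$$\dot\varrho^{\mathrm W}=-(w,\dot F),\qquad\dot\varrho^{\mathrm M}=-\frac\sigma{\bar\sigma}(w,\dot F).\tag{B.9}$$

**Step 4: the thresholds form a saddle pair.** At the uniform density, $s_a=s_b=\tau\Delta/2\to0$ as $\epsilon\to0$. Meanwhile $\kappa\Delta^2$ tends to $\|\gamma\|^2$ in Case W and to $\|g\|^2-\langle g,x\rangle^2/\sigma^2$ in Case M. Both limits are positive, since the nonzero step function $g$ is not a multiple of $x$.

Hence $0<s_a,s_b<\kappa$ for all $\epsilon\le\epsilon_0(\gamma)$. The determinant in (B.8) is then
$$\mathfrak d=(\kappa-s_a)(\kappa-s_b)-\kappa^2<0 .$$
The implicit function theorem gives $C^1$ solutions $a(f),b(f)$ on a slice around the uniform density. We shrink the slice so that all the strict inequalities above persist.

Since $\dot F$ vanishes at both ends of $I$, we have $-(\omega,\dot F)=(\Omega,h)$ for any primitive $\Omega$ of $\omega$. The primitives of $\omega_a$ and $\omega_b$ belong to $\mathcal E(a,b)$. As $w$ is continuous, their kinks at $(a,b)$ are $(1,0)$ and $(0,-1)$ respectively. Inverting (B.8), the influence functions $A,B\in\mathcal E(a,b)$ of $a$ and $b$ satisfy
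$$|\mathrm k_a(A)\,\mathrm k_b(B)|=\frac{(\kappa-s_a)(\kappa-s_b)}{\mathfrak d^2}<\frac{\kappa^2}{\mathfrak d^2}=|\mathrm k_a(B)\,\mathrm k_b(A)| .$$
So $(a,b)$ is a saddle pair. It is nonconstant by (F2), because $A$ has a kink and so does not belong to $K_0$.

**Step 5: conclusion.** Suppose that the risk measure is sequentially elicitable, and restrict the stages to the slice of Step 4. Apply Theorem 4.3 at each stage in turn. We reach a slice, with constraint space $K$, on which the risk measure is constant and $(a,b)$ is not.

By (B.9) and (F2), a primitive of $w$ lies in $K$ at every point of this slice. That primitive is piecewise quadratic, with break points exactly at $a(f)$ and $b(f)$. By (F3), $(a,b)$ takes finitely many values. It is continuous on a convex set, so it is constant, which is a contradiction. ∎

### B.3 Proof of Theorem 4.3

Suppose that $(a,b)$ is constant on every level set of a stage. Since $(a,b)$ is $C^1$ and nonconstant, we may shrink the slice to a ball on which its derivative never vanishes.

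Choose $f_0$ in this ball to maximize $n=\dim W_f/K$. Then $n\ge1$, because otherwise the level set of $f_0$ would be the whole ball. Apply Lemma A.1, and regard $a$, $b$ and their influence functions $A$, $B$ as functions of $\xi$ through $f(\xi)$.

By (F2) applied to the level sets, $A,B\in W(\xi)$. By Lemma A.2, $a,b\in\mathcal A$, and
$$\nabla a=\nabla\theta\,\big((A,e_i)\big)_i,\qquad\nabla b=\nabla\theta\,\big((B,e_i)\big)_i .$$
Since $\nabla\theta$ is symmetric positive semidefinite a.e., the numbers
$$G_{AA}=\partial_Aa,\qquad G_{AB}=\partial_Ba=\partial_Ab,\qquad G_{BB}=\partial_Bb$$
satisfy $G_{AA},G_{BB}\ge0$ and $G_{AB}^2\le G_{AA}G_{BB}$.

Lemma A.3, with $U=A$ and $\tilde U=B$, gives a.e.
$$\mathrm k_a(B)\,G_{AA}=\mathrm k_a(A)\,G_{AB},\qquad\mathrm k_b(A)\,G_{BB}=\mathrm k_b(B)\,G_{AB}.\tag{B.10}$$
Multiplying these equations, we obtain
$$|\mathrm k_a(B)\,\mathrm k_b(A)|\,G_{AA}G_{BB}\le|\mathrm k_a(A)\,\mathrm k_b(B)|\,G_{AA}G_{BB}.$$
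By (4.1), $G_{AA}G_{BB}=0$, and hence $G_{AB}=0$. The kinks $\mathrm k_a(B)$ and $\mathrm k_b(A)$ are nonzero, so (B.10) gives $G_{AA}=G_{BB}=0$. As $\nabla\theta$ is positive semidefinite, $\nabla a=\nabla b=0$ a.e.

Thus $\mathrm Da=\mathrm Db=0$, and $(a,b)$ takes countably many values on the open set $\Xi$. Because $\theta$ maps $\Xi$ onto $\mathcal B$, the continuous map $t\mapsto(a,b)(f_0+\sum_it_ie_i)$ has countable range on $\mathcal B$. It is therefore constant.

The pair $(a,b)$ is also constant along $W_{f_0}^\perp$. These two sets of directions span $N$, so its derivative vanishes at $f_0$. This contradiction proves the first claim.

By (F1), a level set on which $(a,b)$ is nonconstant is again a slice, and $(a,b)$ is a saddle pair on it. The second claim follows by induction on the number of stages. ∎
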